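\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\code}{code}

\begin{document}
\title{A Constrained Linear Quadratic Regulator\\ with No Execution Time Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic program (QP) of linear model predictive control (MPC) can be solved with an operation count that depends only on its dimension and on the tolerance. That dimension is proportional to the prediction horizon, and the horizon needed to respect the constraints depends on the data. Can the horizon be certified too, or bypassed as the Riccati equation bypasses it in the unconstrained case? This article shows that it cannot. It constructs \textit{one fixed} controllable plant, with six states, six inputs, and a convex polytopic constraint containing the origin in its interior, for which feasibility of the infinite-horizon regulator and membership in the maximal control invariant set are \textit{undecidable}. No solver that approximates the first input within $1/2$ has a computable bound on its execution time, even a data-dependent one. For the same plant, feasibility with horizon $N$ is P-complete for unary $N$ and EXPTIME-complete for binary $N$. With constraint tolerance $\epsilon$, there is an unconditional lower bound of order $\min\{N,\log(1/\epsilon)\}^{1/2-\delta}$ for every $\delta>0$. The proof shows that a single convex polytope can force every feasible trajectory to follow an arbitrary computation. As an application, the existence of a robust control invariant set is also undecidable.
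\end{abstract}

\section{Introduction}
A real-time controller needs a guarantee that its computation ends within the sampling period. Wu and Braatz \cite{wu2025n3,wu2025direct} ask that this \textit{execution time certificate} be data-independent, like the operation count of a Cholesky factorization. For a box-constrained QP (Box-QP) with $n$ variables and tolerance $\epsilon$, they give an explicit count of order $n^3\log(n/\epsilon)$, and they apply it to MPC with softened state constraints. For linear programs, both the dependence on $n$ \cite{lpmm} and the dependence on the tolerance have since been attacked successfully. In particular, there is now a strongly polynomial algorithm, due to OpenAI, with explicit bounds in \cite{lp50}.

All of these results certify an optimization problem of \textit{given} dimension. In MPC, that problem stands in for the infinite-horizon constrained linear quadratic regulator (LQR), and its dimension is proportional to a horizon $N$ chosen by the designer. A horizon that is too short makes the QP infeasible at a state that could be regulated or, if there is no terminal constraint, permits an input after which a violation is unavoidable. Without constraints, the algebraic Riccati equation removes the horizon. With constraints, a finite horizon is known to suffice for each state of finite cost \cite{sznaier,chmielewski,scokaert}, but it depends on that state. The horizon is thus a data-dependent quantity left inside every data-independent certificate.

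This article proves that no choice of solver removes it. The constrained LQR of one fixed plant can be solved in finite time at every rational state of finite cost, yet it has no execution time certificate.

\subsection{Related work}
The set iteration for the maximal control invariant set goes back to Bertsekas \cite{bertsekas}. It need not terminate. Later work gave convergent approximations \cite{gutman,rungger} and identified decidable and semi-decidable cases \cite{vidal}.

Earlier undecidability results use a nonconvex set of trajectories. They cover piecewise affine maps \cite{koiran}, saturated linear systems \cite{blondel}, and linear systems whose input set is a finite union of affine subspaces \cite{fijalkow}. For convex polytopic input sets, \cite{fijalkow} proves hardness for the Positivity problem of linear recurrences, which is not known to be undecidable. The closest result in MPC is that of L\"ofberg \cite{lofberg}: global asymptotic stability of the \textit{closed loop} is undecidable, already with horizon one and three states. There every state is feasible, and the computation comes from iterating the nonlinear MPC law. Here no feedback law is imposed, and the admissible trajectories form a convex set.

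The same distinction arises in program analysis. Termination of a loop given by one conjunction of linear constraints was shown to be undecidable over the integers when an irrational coefficient is allowed \cite{benamram}. The case of rational coefficients was left open; see also \cite{survey}.

Three ingredients below are borrowed: the encoding of a machine in the digits of a real number \cite{koiran}, the replacement of products by new variables \cite{lovasz}, and the convex hull of a union of polytopes \cite{balas}. Repeating a small linear constraint to describe a curved set is reminiscent of \cite{bental}. The new step shows that, for a suitable machine, this convex relaxation does not change the outcome of the computation, however long it runs.

\subsection{Contributions}
The contributions are to
\begin{itemize}
\item[1)] construct, for any Turing machine, a linear plant with a convex constraint whose feasible trajectories follow that machine (Theorem \ref{thm_sim});
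\item[2)] prove, for one fixed plant, that the constrained LQR has undecidable feasibility and no execution time certificate (Theorem \ref{thm_main});
\item[3)] determine the complexity of its finite-horizon feasibility problem, and give an unconditional lower bound in the horizon and the tolerance (Theorem \ref{thm_finite});
\item[4)] extend undecidability to box constraints, to a scalar input, to robust invariance, and to rational linear-constraint loops with a given initial state (Section \ref{sec_app}).
\end{itemize}
No earlier undecidability proof for a linear time-invariant plant with rational convex polyhedral constraints is known to the author.

\subsection{Notation}
The vector of ones is $\one$, and $\conv$ denotes the convex hull. A binary word $w=w_1\cdots w_{|w|}$ has length $|w|$. Algorithms are deterministic and receive rational data in binary. A set is $\Sigma_1$-complete ($\Pi_1$-complete) if it is many-one equivalent to the halting problem (to its complement).

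\section{Problem Formulations}
Consider the plant
\begin{equation}\label{eq_plant}
x_{k+1}=Ax_k+Bu_k,\qquad (x_k,u_k)\in\cZ,
\end{equation}
where $\cZ$ is a bounded convex polytope. A trajectory satisfying \eqref{eq_plant} is \textit{admissible}. The plant is \textit{regular} if its data are rational, $(A,B)$ is controllable, and the origin is interior to $\cZ$. The MPC problem with horizon $N$ is the strictly convex QP
\begin{equation}\label{eq_mpc}
\begin{aligned}
V_N(x)=\min~&\sum_{k=0}^{N-1}\left(\|x_k\|_2^2+\|u_k\|_2^2\right)\\
\mathrm{s.t.}~&\eqref{eq_plant},\quad x_0=x,\quad x_N=0.
\end{aligned}
\end{equation}
The constrained LQR is the case $N=\infty$, without the terminal constraint.

For $N\leq\infty$, let $\cS_N=\{x:V_N(x)<\infty\}$, and let $\cC_N$ be the set of states that have an admissible trajectory of $N$ steps. These sets are convex, $\cS_N\subseteq\cC_N$, and $\cC_\infty$ is the maximal control invariant set.

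\subsection{Safe inputs and certificates}
The lower bounds require very little from a solver.

\begin{definition}
For $1\leq N\leq\infty$ and $\epsilon\geq0$, an input is $(N,\epsilon)$-safe at $x$ if it is the first input of an $N$-step trajectory from $x$ that satisfies \eqref{eq_plant} with $(1+\epsilon)\cZ$ in place of $\cZ$.
\end{definition}

The first optimal input of a hard-constrained MPC problem with horizon $N$ is $(N,0)$-safe, whatever its cost and terminal set.

\begin{definition}
An execution time certificate for an algorithm on a set $\mathcal{X}$ is a computable function $t$, defined on all rational states, such that the algorithm ends within $t(x)$ steps for every rational $x\in\mathcal{X}$.
\end{definition}

The certificate may depend on all the data and grow arbitrarily fast. It may count bit operations or exact rational operations.

\subsection{Infinite horizon to finite horizon}
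The main construction uses $A=0$ and $B=I$, so that \eqref{eq_plant} reads $(x_k,x_{k+1})\in\cZ$. The following facts are of a standard kind \cite{bertsekas,gutman} and supply the upper bounds.

\begin{lemma}\label{lem_upper}
Let $A=0$, $B=I$, and $[-r,r]^{2n}\subseteq\cZ\subseteq[-R,R]^{2n}$ with $r>0$.
\begin{itemize}
\item[(a)] $\cC_\infty=\bigcap_{N<\infty}\cC_N$ and $\cS_\infty=\bigcup_{N<\infty}\cS_N$.
\item[(b)] Let $\epsilon>0$ and $N\geq(R/r)\log_2(1+1/\epsilon)$. If $x_0,\ldots,x_N$ is admissible and
\[
\lambda_k=\max\{0,\,1+\epsilon-\epsilon(1+r/R)^k\},
\]
then $(\lambda_kx_k)_{k\leq N}$ goes from $x_0$ to the origin and satisfies the constraint $(1+\epsilon)\cZ$.
\end{itemize}
\end{lemma}
\begin{proof}
The first identity follows from compactness. A trajectory of finite cost enters $[-r,r]^n$, from which the origin is reached in one step. This gives the second identity.

In (b), $\lambda_0=1$, and $\lambda_N=0$ because $1+r/R\geq2^{r/R}$. Also $0\leq\lambda_k-\lambda_{k+1}\leq(r/R)(1+\epsilon-\lambda_k)$. Hence
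\[
\begin{aligned}
&(\lambda_kx_k,\lambda_{k+1}x_{k+1})\\
&\quad=\lambda_k(x_k,x_{k+1})-(0,(\lambda_k-\lambda_{k+1})x_{k+1})\\
&\quad\in\lambda_k\cZ+(1+\epsilon-\lambda_k)\cZ=(1+\epsilon)\cZ.\qedhere
\end{aligned}
\]
\end{proof}

\section{Preliminary: Computation by a Piecewise Affine Map}
\subsection{Queue automata}
A \textit{queue automaton} has control states $0,\ldots,m-1$. State $0$ is the start state, and three other states, \textsf{accept}, \textsf{reject}, and \textsf{stop}, are halting. For each nonhalting state $q$ and letter $a\in\{0,1\}$ there is one rule $(q,a)\mapsto(q',v)$, where $q'\neq0$ and $v$ is a nonempty binary word. A configuration is a pair $(q,w)$ with $w$ nonempty. The rule removes the first letter and appends $v$:
\[
(q,aw')\longrightarrow(q',w'v).
\]
The next lemma is standard; compare the clockwise machines of \cite{neary}.

\begin{lemma}\label{lem_queue}
Let $U$ be a multitape Turing machine with halting states \textsf{accept}, \textsf{reject}, and \textsf{stop}. There are a queue automaton and a logarithmic-space map $\alpha\mapsto w_\alpha$, with $|w_\alpha|=O(|\alpha|+1)$, such that the automaton halts from $(0,w_\alpha)$ exactly when $U$ halts on $\alpha$, and in the state of the same name. If $U$ uses at most $t\geq1$ steps and $h>|\alpha|$ cells, the automaton uses $O(th)$ steps. If $U$ always stays within the cells of its input, all rules can have $|v|=1$.
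\end{lemma}
\begin{proof}
Store the tapes side by side as a cyclic list of cells, with head marks and an end mark. Code each cell by a binary block of fixed length. The finite control holds a window of a fixed number of consecutive cells, initially dummy cells, and the queue holds the others. Each bit read is matched by one bit written from the oldest cell of the window. One revolution collects the scanned symbols, and a second carries out the move of $U$ inside the window. A longer word $v$ is needed only to insert a new blank cell. Each revolution takes $O(h)$ steps.
\end{proof}

\subsection{Encoding of configurations}
Fix an automaton. Let $J=2m$ and $M=J+1$, and let $\beta$ be a power of two with
\begin{equation}\label{eq_beta}
\beta\geq100M.
\end{equation}
Write $\langle w\rangle=\sum_{i}w_i\beta^{1-i}$, and encode $(q,w)$ by
\begin{equation}\label{eq_sp}
s=2q+\langle w\rangle,\qquad p=\beta^{-|w|}.
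\end{equation}
The \textit{index} $j=2q+w_1\in\{0,\ldots,J-1\}$ satisfies
\begin{equation}\label{eq_index}
0\leq s-j\leq1/(\beta-1).
\end{equation}
If $q$ is nonhalting, the index selects a rule $(q,w_1)\mapsto(q',v)$, and the next configuration is encoded by
\begin{equation}\label{eq_pwa}
s'=\beta s+cp+b,\qquad p'=\rho p.
\end{equation}
The constants depend only on $j$:
\[
b=2q'-\beta j,\quad c=\beta\langle v\rangle\in[0,2\beta],\quad \rho=\beta^{1-|v|}\in(0,1].
\]

\begin{remark}
In \eqref{eq_pwa}, every rule expands $s$ by the same factor $\beta$, and no rule expands $p$. This is the reason for using a queue. Pushing a letter onto a stack would contract $s$, and the argument below would fail.
\end{remark}

\section{A Convex Plant with No Certificate}
The graph of \eqref{eq_pwa} is not convex, and its convex hull allows a trajectory to mix several rules. The construction adds three coordinates that record this mixing and amplify it until a constraint is violated.

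\subsection{Lifted dynamics}
Write points of $\rr^6$ as $z=(s,p,\sigma,\tau,\pi,g)$. For $g\in[-1,1]$ and $(s,p)$ from \eqref{eq_sp}, let
\[
\code(q,w,g)=(s,\,p,\,s^2,\,sp,\,p^2,\,g).
\]
The coordinate $g$ will hold a guess of the outcome of the computation. Expanding $s'^2$, $s'p'$, and $p'^2$ turns \eqref{eq_pwa} into the affine equations
\begin{equation}\label{eq_lift}
\begin{aligned}
s'&=\beta s+cp+b,\qquad p'=\rho p,\\
\sigma'&=\beta^2\sigma+2\beta c\tau+c^2\pi+2b(\beta s+cp)+b^2,\\
\tau'&=\rho(\beta\tau+c\pi+bp),\qquad \pi'=\rho^2\pi.
\end{aligned}
\end{equation}
Codes of consecutive configurations satisfy \eqref{eq_lift}.

\subsection{The constraint polytope}\label{sec_polytope}
Define the box
\[
\begin{aligned}
\cB={}&[0,M]\times[0,\beta^{-1}]\times[0,M^2]\\
&\times[0,M\beta^{-1}]\times[0,\beta^{-2}]\times[-1,1].
\end{aligned}
\]
For $j=0,\ldots,J$, define an affine function and a cell by
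\begin{equation}\label{eq_cell}
\begin{aligned}
\ell_j(z)&=\sigma-2js+j^2,\\
\cD_j&=\{z\in\cB: j\leq s\leq j+2/\beta,\ \ell_j(z)\geq0\}.
\end{aligned}
\end{equation}
A code with index $j$ lies in $\cD_j$, by \eqref{eq_index} and because $\ell_j=(s-j)^2$ at a code. The last cell $\cD_J$ contains no code. It has the interior point
\[
z^\circ=\left(J+\tfrac1\beta,\ \tfrac1{2\beta},\ J^2+1,\ \tfrac1\beta,\ \tfrac1{2\beta^2},\ 0\right).
\]
Let $\cG_J=\cD_J\times\cD_J$. For $j=2q+a<J$, define the polytope $\cG_j\subseteq\cD_j\times\cB$ as follows.
\begin{itemize}
\item If $q$ is nonhalting, $\cG_j$ consists of all $(z,z')\in\cD_j\times\cB$ that satisfy \eqref{eq_lift} and, unless $q=0$, also $g'=g$.
\item If $q=\textsf{accept}$, then $\cG_j=\{z\in\cD_j:g=1\}\times\{z^\circ\}$.
\item If $q=\textsf{reject}$, then $\cG_j=\{z\in\cD_j:g=-1\}\times\{z^\circ\}$.
\item If $q=\textsf{stop}$, then $\cG_j=\emptyset$.
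\end{itemize}
Thus the guess is chosen in the first step and checked in the last. The \textit{plant of the automaton} has $A=0$, $B=I_6$, and
\begin{equation}\label{eq_Z}
\cZ=\cP-(z^\circ,z^\circ),\qquad \cP=\conv(\cG_0\cup\cdots\cup\cG_J).
\end{equation}
It is regular, because $(z^\circ,z^\circ)$ is interior to $\cG_J$.

\subsection{Feasible trajectories follow the computation}
The following theorem shows that taking the convex hull in \eqref{eq_Z} does not change the outcome.

\begin{theorem}\label{thm_sim}
Consider a queue automaton started from $(0,w)$, and its plant started from $x_w=\code(0,w,0)-z^\circ$.
\begin{itemize}
\item[(a)] If the automaton never halts, then $x_w\in\cC_\infty\setminus\cS_\infty$.
\item[(b)] If it enters \textsf{stop} after $T$ steps, then $x_w\notin\cC_{T+1}$.
\item[(c)] If it enters \textsf{accept} or \textsf{reject} after $T$ steps, then $x_w\in\cS_{T+1}\setminus\cS_T$. Moreover, if
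\[
T+1\leq N\leq\infty,\qquad 0\leq\epsilon\leq\beta^{-2T-4},
\]
the last coordinate of every $(N,\epsilon)$-safe input at $x_w$ is at least $0.99$ for \textsf{accept} and at most $-0.99$ for \textsf{reject}.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app_sim}.
\end{proof}

\subsection{Infinite horizon}
Fix a universal Turing machine $U$ that reproduces the halting state of the simulated machine and simulates $t$ of its steps in time $O(t\log t)$, with a constant depending on that machine \cite{hennie}. Lemma \ref{lem_queue} and Section \ref{sec_polytope} turn $U$ into one regular plant with six states and six inputs, called the \textit{universal plant}. Write $x^\alpha=x_{w_\alpha}$. This state has $O(|\alpha|+1)$ bits. Since $\beta$ is a power of two, it is computable from $\alpha$ in logarithmic space.

\begin{theorem}\label{thm_main}
For the universal plant:
\begin{itemize}
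\item[(a)] The set of rational states with $V_\infty(x)<\infty$ is $\Sigma_1$-complete. The set of rational states in $\cC_\infty$ is $\Pi_1$-complete.
\item[(b)] No computable function $N(x)$, defined on all rational states, makes \eqref{eq_mpc} feasible at every rational $x\in\cS_\infty$.
\item[(c)] Suppose that an algorithm returns, for every rational $x\in\cS_\infty$, a vector within $\ell_\infty$-distance $1/2$ of some $(\infty,0)$-safe input at $x$, such as the optimal input. Then it has no execution time certificate on $\cS_\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For finite $N$, membership in $\cS_N$ or $\cC_N$ is a linear program. Lemma \ref{lem_upper}(a) therefore places the two sets in $\Sigma_1$ and $\Pi_1$. For a machine that can halt only in \textsf{accept}, Theorem \ref{thm_sim} gives $x^\alpha\in\cS_\infty$ exactly when it halts. For a machine that can halt only in \textsf{stop}, it gives $x^\alpha\in\cC_\infty$ exactly when it does not halt.

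(b) Testing whether $x\in\cS_{N(x)}$ would decide $\cS_\infty$.

(c) Suppose that $t$ is a certificate. Given $\alpha$, run the algorithm on $x^\alpha$ for $t(x^\alpha)$ steps. Answer \textsf{accept} if it has returned a vector with positive last coordinate, and answer \textsf{reject} otherwise. This procedure always ends. By Theorem \ref{thm_sim}(c), it agrees with $U$ whenever $U$ accepts or rejects. Now take the machine that, given a program, applies the procedure to that program run on its own text, and then halts with the opposite answer. Running this machine on its own text gives a contradiction.
\end{proof}

\begin{remark}
Algorithms as in (c) exist: solve \eqref{eq_mpc} for $N=1,2,\ldots$ until it becomes feasible. What fails to exist is a bound, computable in advance, on the time taken by this or any other method.
\end{remark}

\subsection{Finite horizon and positive tolerance}
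\begin{theorem}\label{thm_finite}
For the universal plant:
\begin{itemize}
\item[(a)] Deciding whether $x\in\cS_N$ is P-complete under logarithmic-space reductions when $N$ is given in unary, and EXPTIME-complete when $N$ is given in binary. The same holds for $\cC_N$.
\item[(b)] Consider the following task. Given positive integers $N,K$ and a rational $x\in\cS_N$, of total binary length $L$, return a vector within $\ell_\infty$-distance $1/2$ of an $(N,2^{-K})$-safe input at $x$. It can be solved in time $(L+\min\{N,K\})^{O(1)}$. For no $\delta\in(0,1/2)$ can a multitape Turing machine solve it in time
\[
\min\{N,K\}^{1/2-\delta}\,L^{O(1)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app_finite}.
\end{proof}

Part (b) uses no unproved complexity assumption. A bound on bit operations can be made independent of the horizon or of the tolerance, but not of both.

\begin{remark}\label{rem_boundary}
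The hard states are close to the boundary of $\cS_\infty$, and this cannot be avoided. By Lemma \ref{lem_upper}(b), $x/(1+\epsilon)\in\cS_N$ for every $x\in\cC_\infty$, with $N=O(\log(2+1/\epsilon))$. A designer who gives up a relative margin $\epsilon$ thus recovers a certified horizon for this plant. Theorem \ref{thm_finite}(b) bounds the cost of making the margin small.
\end{remark}

\section{Applications}\label{sec_app}
Write the constraint of the universal plant as $\cZ=\{(x,u):Cx+Du\leq\one\}$. Choose an integer $\kappa$ that bounds $\|x\|_\infty$, $\|u\|_\infty$, and $\|Cx+Du\|_\infty$ on $\cZ$. The symbols $\cC_N$ continue to refer to this plant.

\subsection{Box constraints and Box-QPs}
\begin{corollary}
Theorem \ref{thm_main} also holds for a fixed open-loop stable plant whose only constraints are boxes on the states and inputs, each containing the origin in its interior.
\end{corollary}
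\begin{proof}
Use the state $(x,h)$ and the dynamics $x^+=u$, $h^+=Cx+Du$. Impose $\|x\|_\infty,\|u\|_\infty\leq\kappa$ and $-\kappa\one\leq h\leq\one$. The system matrix is nilpotent. The infinite admissible input sequences from $(x,0)$ are exactly those of the universal plant from $x$, and they have finite cost for one plant exactly when they do for the other. This transfers the hardness statements. Lemma \ref{lem_upper}(a) still holds, since the zero input takes every sufficiently small state to the origin in two admissible steps.
\end{proof}

Alternatively, treat $h_k\in[-\kappa\one,\one]$ as a further input, keep $\|u_k\|_\infty\leq\kappa$, and minimize $\sum_{k<N}\|Cx_k+Du_k-h_k\|_2^2$ with no state constraint. After the states are eliminated, this is a convex Box-QP of the kind solved in \cite{wu2025n3}. Its value is zero exactly when $x\in\cC_N$. Each of these Box-QPs has a certified solver, but whether all of their values vanish is undecidable.

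\subsection{Robust MPC}
With an additive disturbance, no initial state is needed. A set is \textit{robust control invariant} if each of its states has an admissible input that keeps the successor in the set for every disturbance.

\begin{corollary}
Consider $x^+=u\in\rr^6$ and $\eta^+=\omega$, with disturbance $\omega\in[0,1]$ and a given rational polytopic constraint on $(x,\eta,u)$. It is undecidable whether a nonempty robust control invariant set exists. This remains true under the promise that the maximal such set is either empty or contains a fixed box with nonempty interior.
\end{corollary}
\begin{proof}
Given a rational $\bar x$, take as constraint the convex hull of
\[
\{(x,0,u):(x,u)\in\cZ\}\cup\{(x,1,\bar x):x\in\cC_1\}.
\]
Suppose that $\bar x\in\cC_\infty$. At $(x,\eta)\in\cC_\infty\times[0,1]$, choose $u_x\in\cC_\infty$ with $(x,u_x)\in\cZ$. The input $(1-\eta)u_x+\eta\bar x$ is admissible and lies in $\cC_\infty$. Thus $\cC_\infty\times[0,1]$ is robust control invariant, and it contains $[-r,r]^6\times[0,1]$ with $r$ as in Lemma \ref{lem_upper}.

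Conversely, start in a nonempty robust control invariant set and apply the disturbances $1,0,0,\ldots$ At $\eta=1$ the only admissible input is $\bar x$, and at $\eta=0$ the constraint is $\cZ$. Hence $\bar x\in\cC_\infty$. Theorem \ref{thm_main}(a) completes the proof.
\end{proof}

\subsection{One input, or two states}
\begin{corollary}
Membership in the maximal control invariant set is undecidable for a fixed regular plant with thirteen states and a scalar input.
\end{corollary}
\begin{proof}
Use a shift register with state $(a_k,\ldots,a_{k+12})$ and input $a_{k+13}$, all in $[-1,1]$. Let $G=2\kappa\,[C~D]$ and $\zeta_k=(a_{k+1},\ldots,a_{k+6},a_{k+8},\ldots,a_{k+13})$. Impose
\[
\begin{aligned}
1-a_{k+7}&\leq4(1-a_k),\\
G\zeta_k&\leq\left(1+2\|G\|_\infty(1-a_k)\right)\one.
\end{aligned}
\]
These inequalities are strict at the origin and hold automatically when $a_k\leq1/2$. When $a_k=1$, they say that $a_{k+7}=1$ and $2\kappa\zeta_k\in\cZ$. The infinite admissible sequences with $a_0=1$ are therefore exactly
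\[
1,\ \frac{x_0}{2\kappa},\ 1,\ \frac{x_1}{2\kappa},\ 1,\ \ldots
\]
with $x_0,x_1,\ldots$ admissible for the universal plant. Fill the initial state with $x_0=x^\alpha$ and with the first five coordinates of $x_1$, taken from the code of the next configuration minus $z^\circ$. For a machine that can halt only in \textsf{stop}, the sequence of codes continues this state forever if the machine does not halt. If it halts, Theorem \ref{thm_sim}(b) excludes any infinite continuation.
\end{proof}

\begin{corollary}
If the polytope is part of the input and need not contain the origin, membership in the maximal control invariant set is PSPACE-hard with two states and two inputs.
\end{corollary}
\begin{proof}
Take a machine that stays within its input cells, can halt only in \textsf{stop}, and has a PSPACE-hard halting problem. By Lemma \ref{lem_queue}, its automaton keeps $p=p_0:=\beta^{-|w|}$ constant. Its codes with $g=0$ therefore lie in the plane
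\[
\Pi=\{z:p=p_0,\ \tau=p_0s,\ \pi=p_0^2,\ g=0\}.
\]
In the coordinates $(s,\sigma)$ of $\Pi$, use the constraint $\cP\cap(\Pi\times\Pi)$, whose description has $O(|w|)$ bits. A nonhalting run is an infinite admissible trajectory. If the machine halts, Theorem \ref{thm_sim}(b) shows that there is none.
\end{proof}

\subsection{Linear-constraint loops}
A linear-constraint loop repeatedly replaces its variables by any new values that satisfy a given conjunction of linear inequalities in the old and new values.

\begin{corollary}
There is a fixed linear-constraint loop with seven variables and rational coefficients for which termination from a given integer initial state is undecidable. This holds over the reals, over the rationals, and over the integers.
\end{corollary}
\begin{proof}
Let $\Lambda=\beta^{2\max|v|}$, with the maximum taken over the rules. Use the variables $(\xi,\lambda)\in\rr^6\times\rr$ and the constraints
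\[
\lambda'=\Lambda\lambda,\qquad \Lambda C\xi+D\xi'\leq\lambda'\one.
\]
Start from $\lambda_0=2\beta^{2|w|}$ and $\xi_0=\lambda_0x_w$. Every real execution gives an admissible trajectory $\xi_k/\lambda_k$, so it is finite if the automaton enters \textsf{stop}. If the automaton never halts, its codes with $g=0$, shifted by $-z^\circ$ and multiplied by $\lambda_k$, form an infinite integer execution.
\end{proof}

\section{Conclusion}
Data-independent certificates exist for each QP in linear MPC, but they do not extend to the control problem that these QPs approximate. One fixed regular plant has undecidable infinite-horizon feasibility and no execution time certificate, and its finite-horizon problems obey an unconditional lower bound.

These are worst-case results. The polytope encodes a universal machine, and the hard states lie near the boundary of the feasible set (Remark \ref{rem_boundary}). The exponent $1/2$ in Theorem \ref{thm_finite} comes from the queue simulation and is not claimed to be sharp. The smallest state dimension that gives undecidability is not determined here. Nor is the decidability of reachability with convex input constraints alone \cite{fijalkow}.

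\appendices
\section{Proof of Theorem \ref{thm_sim}}\label{app_sim}
The proof uses three lemmas. For $z\in\cB$, define
\[
\begin{gathered}
e_1=s^2-\sigma,\qquad e_2=sp-\tau,\qquad e_3=p^2-\pi,\\
E(z)=e_1-5|e_2|-5|e_3|.
\end{gathered}
\]
All four functions vanish at codes. The function $e_1$ is convex, and for every $j$,
\begin{equation}\label{eq_identity}
e_1(z)=(s-j)^2-\ell_j(z).
\end{equation}
For $z,\hat z\in\cB$, define
\[
\begin{aligned}
d(z,\hat z)&=\max\{|s-\hat s|,\,|p-\hat p|,\,|g-\hat g|\},\\
\Phi(z,\hat z)&=E(z)-d(z,\hat z).
\end{aligned}
\]
Coordinates of a point $y$ are written $s(y)$, $g(y)$, and so on.

\begin{lemma}\label{lem_expand}
If $y,y'\in\cB$ satisfy \eqref{eq_lift}, then $E(y')\geq\beta^2E(y)$.
\end{lemma}
\begin{proof}
Write $e_i=e_i(y)$ and $e_i'=e_i(y')$. By \eqref{eq_lift},
\[
\begin{gathered}
e_1'=\beta^2e_1+2\beta ce_2+c^2e_3,\\
e_2'=\rho(\beta e_2+ce_3),\qquad e_3'=\rho^2e_3.
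\end{gathered}
\]
Since $0\leq c\leq2\beta$ and $0<\rho\leq1$,
\[
E(y')\geq\beta^2e_1-(4\beta^2+5\beta)|e_2|-(4\beta^2+10\beta+5)|e_3|.
\]
Both coefficients in parentheses are at most $5\beta^2$.
\end{proof}

\begin{lemma}\label{lem_perturb}
Let $z=(1-\theta)y+\theta\bar y$ with $y,\bar y\in\cB$ and $\theta\in[0,1]$. Then
\begin{subequations}
\begin{align}
d(z,y)&\leq M\theta,\label{eq_pa}\\
5|e_2(z)-e_2(y)|+5|e_3(z)-e_3(y)|&\leq\theta/5,\label{eq_pb}\\
|E(z)-E(y)|&\leq4M^2\theta.\label{eq_pc}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Each coordinate of $z-y$ is at most $\theta$ times the corresponding side of $\cB$ in absolute value. This gives \eqref{eq_pa}. It also shows that $e_1$, $e_2$, and $e_3$ differ by at most $3M^2\theta$, $3M\theta/\beta$, and $3\theta/\beta^2$. The left side of \eqref{eq_pb} is thus at most $20M\theta/\beta\leq\theta/5$. Adding the bound for $e_1$ gives \eqref{eq_pc}.
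\end{proof}

The next lemma is the main step. Giving weight $\theta$ to the wrong rules raises $E$ on the remaining part by at least $\theta/4$. The correct rule multiplies this by $\beta^2$, which exceeds everything that the wrong rules can take back.

\begin{lemma}\label{lem_step}
Let $\hat z=\code(q,w,\hat g)$ have index $j$. Let $(z,z')\in\cP$, and suppose that $\Phi(z,\hat z)\geq-\beta^{-2}$. Then:
\begin{itemize}
\item[(i)] $|s(z)-j|\leq2/\beta$, and $q\neq\textsf{stop}$.
\item[(ii)] If $q=\textsf{accept}$, then $\hat g\geq0.99$. If $q=\textsf{reject}$, then $\hat g\leq-0.99$.
\item[(iii)] If $q$ is nonhalting, then $\Phi(z',\hat z')\geq\beta^2\Phi(z,\hat z)$. Here $\hat z'$ is the code of the next configuration, with last coordinate $g(z')$ if $q=0$ and $\hat g$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{(1) Location of $z$.} By \eqref{eq_cell} and \eqref{eq_identity}, $e_1\leq4/\beta^2$ on every cell. Since $z$ is a convex combination of points of cells, $e_1(z)\leq4/\beta^2$. The hypothesis gives
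\[
d(z,\hat z)-\beta^{-2}\leq E(z)\leq e_1(z)\leq4\beta^{-2}.
\]
Hence $d(z,\hat z)\leq5/\beta^2$ and $e_1(z)\geq-1/\beta^2$. By \eqref{eq_index} and \eqref{eq_identity},
\begin{equation}\label{eq_loc}
|s(z)-j|\leq\frac1{\beta-1}+\frac5{\beta^2}\leq\frac2\beta,\qquad \ell_j(z)\leq\frac5{\beta^2}.
\end{equation}

\textbf{(2) Weight of the other rules.} On $\cD_j$ we have $\ell_j\geq0$. On $\cD_i$ with $i\neq j$, \eqref{eq_identity} gives
\[
\ell_j\geq(1-2/\beta)^2-4/\beta^2\geq1/2.
\]
Write $(z,z')$ as a convex combination of one point from each nonempty $\cG_i$, and let $\theta$ be the total weight of the indices $i\neq j$. Since $\ell_j$ is affine, $\theta/2\leq\ell_j(z)$, and so
\begin{equation}\label{eq_theta}
\theta\leq10/\beta^2<1/2.
\end{equation}
In particular $\cG_j\neq\emptyset$, which together with \eqref{eq_loc} proves (i). We can now write
\[
(z,z')=(1-\theta)(y,y')+\theta(\bar y,\bar y'),
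\]
where $(y,y')\in\cG_j$, $\bar y,\bar y'\in\cB$, and $\ell_j(\bar y)\geq1/2$. If $\theta=0$, take $\bar y=\bar y'=z^\circ$.

\textbf{(3) The guess.} By step (1) and \eqref{eq_theta},
\[
|\hat g-g(y)|\leq d(z,\hat z)+2\theta\leq25/\beta^2<0.01.
\]
Since $g(y)=1$ for \textsf{accept} and $g(y)=-1$ for \textsf{reject}, this proves (ii).

\textbf{(4) Growth of $E$.} Let $q$ be nonhalting. From $(1-\theta)\ell_j(y)\leq\ell_j(z)$ we get $\ell_j(y)\leq10/\beta^2$. Hence
\[
\ell_j(z)-\ell_j(y)=\theta\left(\ell_j(\bar y)-\ell_j(y)\right)\geq\theta\left(\frac12-\frac{10}{\beta^2}\right).
\]
Both $s(y)$ and $s(z)$ are within $2/\beta$ of $j$, and they differ by at most $M\theta$. Thus
\[
|(s(y)-j)^2-(s(z)-j)^2|\leq4M\theta/\beta.
\]
Combining these two bounds with \eqref{eq_identity}, \eqref{eq_pb}, and \eqref{eq_beta} gives
\[
E(y)-E(z)\geq\theta\left(\frac12-\frac{10}{\beta^2}-\frac{4M}{\beta}-\frac15\right)\geq\frac\theta4.
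\]
Apply Lemma \ref{lem_expand} to $(y,y')$, and \eqref{eq_pc} to $z'$ and $y'$. This gives
\begin{equation}\label{eq_Egrow}
E(z')\geq\beta^2E(z)+\left(\beta^2/4-4M^2\right)\theta.
\end{equation}

\textbf{(5) Growth of $d$.} Both $(y,y')$ and $(\hat z,\hat z')$ satisfy \eqref{eq_pwa} with the same constants. So the $s$ and $p$ coordinates of $y'$ and $\hat z'$ differ by at most $3\beta\,d(y,\hat z)$. If $q\neq0$, the same holds for $g$, which both pairs preserve. If $q=0$, then $z'$ and $\hat z'$ have the same $g$ by definition. In either case, two uses of \eqref{eq_pa} give
\begin{equation}\label{eq_dgrow}
\begin{aligned}
d(z',\hat z')&\leq M\theta+3\beta\left(d(z,\hat z)+M\theta\right)\\
&\leq\beta^2d(z,\hat z)+4\beta M\theta.
\end{aligned}
\end{equation}
By \eqref{eq_beta}, $\beta^2/4\geq4M^2+4\beta M$. Subtracting \eqref{eq_dgrow} from \eqref{eq_Egrow} proves (iii).
\end{proof}

Theorem \ref{thm_sim} now follows in two parts. Let $T\geq1$ be the halting time, with $T=\infty$ if the automaton never halts.

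\textbf{Existence of trajectories.} Follow the codes of the run, with $g=0$ at time $0$ and a constant $g$ afterwards. Each consecutive pair lies in some $\cG_j$. If $T=\infty$, this shows that $x_w\in\cC_\infty$. If the run ends in \textsf{accept} or \textsf{reject}, take $g=1$ or $g=-1$, respectively. One more step then leads to $z^\circ$, so $x_w\in\cS_{T+1}$.

\textbf{Properties of all trajectories.} Let $0\leq\epsilon\leq\beta^{-2T-4}$, where $\epsilon=0$ if $T=\infty$. Take any trajectory $(x_k)$ from $x_w$ that has at least $T+1$ steps and satisfies the constraint $(1+\epsilon)\cZ$. Put
\[
z_k=z^\circ+x_k/(1+\epsilon),
\]
so that $(z_k,z_{k+1})\in\cP$. Let $\hat z_k$ be the code of the $k$th configuration, with last coordinate $0$ for $k=0$ and $g(z_1)$ for $k\geq1$.

The point $z_0$ is a convex combination of $\hat z_0$ and $z^\circ$ with weight at most $\epsilon$ on $z^\circ$. Since $E(\hat z_0)=0$, Lemma \ref{lem_perturb} gives
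\[
\Phi(z_0,\hat z_0)\geq-(4M^2+M)\epsilon\geq-\beta^2\epsilon.
\]
By induction with Lemma \ref{lem_step}(iii),
\[
\Phi(z_k,\hat z_k)\geq-\beta^{2k+2}\epsilon\geq-\beta^{-2}
\]
for every finite $k\leq T$. Lemma \ref{lem_step} therefore applies at each such $k$. Its part (i) gives $s(z_k)\leq J-1+2/\beta$, so
\begin{equation}\label{eq_far}
\|x_k\|_2\geq1/2\qquad\text{for all finite }k\leq T.
\end{equation}

If $T=\infty$, \eqref{eq_far} shows that every infinite admissible trajectory has infinite cost, which completes (a). If the run ends in \textsf{stop}, Lemma \ref{lem_step}(i) at $k=T$ is a contradiction, so no trajectory of $T+1$ steps exists. This is (b).

For (c), a trajectory with $x_T=0$ could be extended by staying at the origin, contrary to \eqref{eq_far}. Hence $x_w\notin\cS_T$. Finally, the last coordinate of $u_0=x_1$ is $(1+\epsilon)g(z_1)$, and Lemma \ref{lem_step}(ii) at $k=T$ gives the stated bound. \hfill$\blacksquare$

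\section{Proof of Theorem \ref{thm_finite}}\label{app_finite}
\textbf{(a)} Both problems are linear programs of size polynomial in $N$ and the length of $x$. This gives membership in P and in EXPTIME.

For hardness, take a language in P, decided by a machine that halts in \textsf{accept} on members and in \textsf{stop} on nonmembers. By Lemma \ref{lem_queue}, there is a polynomial $N(n)$ that exceeds the halting time of the automaton on all inputs of length $n$. By Theorem \ref{thm_sim}, members give states in $\cS_{N(n)}\subseteq\cC_{N(n)}$, and nonmembers give states outside $\cC_{N(n)}$. The reduction uses logarithmic space. For a language in EXPTIME, the same argument applies with $N(n)=2^{n^{O(1)}}$ written in binary.

\textbf{(b)} For the upper bound, take rational $r,R$ as in Lemma \ref{lem_upper} and let $N'=\min\{N,\lceil(R/r)(K+1)\rceil\}$. Find an admissible trajectory of $N'$ steps by linear programming. If $N'=N$, return its first input. Otherwise return $\lambda_1x_1$ from Lemma \ref{lem_upper}(b), with $\epsilon=2^{-K}$. The rescaled trajectory can stay at the origin forever, so this input is $(N,2^{-K})$-safe.

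For the lower bound, the time hierarchy theorem \cite{hennie} gives a language that is decidable in time $O(2^n)$ but not in time $O(2^{(1-\delta)n})$. Take a machine for it that halts in \textsf{accept} or \textsf{reject}. On an input of length $n$, the machine $U$ simulates it in $O(n2^n)$ steps, so the automaton halts after $T=O(n^24^n)$ steps.

Choose $N=K=n^34^n$. For large $n$, we have $N\geq T+1$ and $2^{-K}\leq\beta^{-2T-4}$, while $L=O(n)$. By Theorem \ref{thm_sim}(c), the state lies in $\cS_N$, and the sign of the last coordinate of the returned vector decides membership in the language. An algorithm with the stated running time would thus decide the language in time
\[
(n^34^n)^{1/2-\delta}n^{O(1)}=O(2^{(1-\delta)n}),
\]
a contradiction. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{wu2025n3} L.~Wu and R.~D. Braatz, ``A quadratic programming algorithm with $O(n^3)$ time complexity,'' arXiv:2507.04515, 2025.
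\bibitem{wu2025direct} L.~Wu and R.~D. Braatz, ``A direct optimization algorithm for input-constrained MPC,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~2, pp. 1366--1373, 2025.
\bibitem{lpmm} ``Solving linear programs in truly matrix multiplication time,'' arXiv:2612.24403, 2026.
\bibitem{lp50} ``Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations,'' arXiv:2612.15390, 2026.
\bibitem{sznaier} M.~Sznaier and M.~J. Damborg, ``Suboptimal control of linear systems with state and control inequality constraints,'' in \emph{IEEE Conference on Decision and Control}, 1987.
\bibitem{chmielewski} D.~Chmielewski and V.~Manousiouthakis, ``On constrained infinite-time linear quadratic optimal control,'' \emph{Systems \& Control Letters}, vol.~29, pp. 121--129, 1996.
\bibitem{scokaert} P.~O.~M. Scokaert and J.~B. Rawlings, ``Constrained linear quadratic regulation,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~8, pp. 1163--1169, 1998.
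\bibitem{bertsekas} D.~P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~5, pp. 604--613, 1972.
\bibitem{gutman} P.-O. Gutman and M.~Cwikel, ``An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol.~32, no.~3, pp. 251--254, 1987.
\bibitem{rungger} M.~Rungger and P.~Tabuada, ``Computing robust controlled invariant sets of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~7, pp. 3665--3670, 2017.
\bibitem{vidal} R.~Vidal, S.~Schaffert, J.~Lygeros, and S.~Sastry, ``Controlled invariance of discrete time systems,'' in \emph{Hybrid Systems: Computation and Control}, 2000.
\bibitem{koiran} P.~Koiran, M.~Cosnard, and M.~Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoretical Computer Science}, vol.~132, pp. 113--128, 1994.
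\bibitem{blondel} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol.~62, pp. 442--462, 2001.
\bibitem{fijalkow} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell, ``On the decidability of reachability in linear time-invariant systems,'' in \emph{Hybrid Systems: Computation and Control}, 2019.
\bibitem{lofberg} J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
\bibitem{benamram} A.~M. Ben-Amram, S.~Genaim, and A.~N. Masud, ``On the termination of integer loops,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~34, no.~4, 2012.
\bibitem{survey} A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell, ``Termination analysis of linear-constraint programs,'' arXiv preprint, 2025.
\bibitem{lovasz} L.~Lov\'asz and A.~Schrijver, ``Cones of matrices and set-functions and 0--1 optimization,'' \emph{SIAM J. Optim.}, vol.~1, pp. 166--190, 1991.
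\bibitem{balas} E.~Balas, ``Disjunctive programming: Properties of the convex hull of feasible points,'' \emph{Discrete Applied Mathematics}, vol.~89, pp. 3--44, 1998.
\bibitem{bental} A.~Ben-Tal and A.~Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Mathematics of Operations Research}, vol.~26, pp. 193--205, 2001.
\bibitem{neary} T.~Neary and D.~Woods, ``P-completeness of cellular automaton Rule 110,'' in \emph{International Colloquium on Automata, Languages and Programming}, 2006.
\bibitem{hennie} F.~C. Hennie and R.~E. Stearns, ``Two-tape simulation of multitape Turing machines,'' \emph{Journal of the ACM}, vol.~13, pp. 533--546, 1966.
\end{thebibliography}
\end{document}
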